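\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ff}{\mathbf f}

\title{Noisy One-Bit Compressed Sensing Is Equivalent to Gaussian Denoising\\ for Every Prior and Every Feature of the Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy one-bit measurements are needed to recover an arbitrary feature of a signal drawn from an arbitrary prior on the sphere. The feature may be the signal itself, a class label, a support, or a perceptual embedding. Up to terms exponentially small in $m$, the error of posterior sampling from $m$ Gaussian one-bit measurements lies between the errors of Gaussian denoising at signal-to-noise ratios $cm$ and $Cm$. The constants depend only on the noise level, and there is no condition on the dimension or the prior. The lower bound also holds for unquantized measurements, so keeping only signs costs a constant factor in $m$ for every such task. Both bounds are comparisons in the less noisy order of information theory, and the lower bound cannot be obtained by simulating one model from the other. When $m$ is much larger than the log covering number of the prior, we find the exact equivalent. It is denoising at the Fisher information rate, together with one scalar reading of the error of a pilot estimate, and this scalar cannot be omitted.
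\end{abstract}

\section{Introduction}

One-bit compressed sensing asks what can be learned about a high dimensional signal when each linear measurement is reduced to its sign~\cite{BB}. In the noisy Gaussian model one observes $A$ and
\begin{equation}\label{eq:model}
y=\sign(Ax^*+\xi)\in\{-1,+1\}^m ,
\end{equation}
where $x^*\in\Sph$, the entries of $A\in\mathbb R^{m\times n}$ are independent $\mathcal N(0,1)$, and $\xi\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma>0$. Ma, Wu and Liu~\cite{MWL} draw $x^*$ from an arbitrary prior $R$ and ask how $R$ determines the number of measurements. They answer in terms of the approximate covering number $\mathrm{Cov}_{\eta,\delta}(R)$. At a fixed noise level, posterior sampling reaches geodesic error $O(\eta)$ with $O(\eta^{-4}\log \mathrm{Cov}_{\eta,\delta}(R))$ measurements, while error $\eta$ requires order $\log \mathrm{Cov}_{3\eta,4\delta}(R)$ measurements.

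A covering number cannot settle this question. Two equally likely points have covering number two whether they are antipodal or at distance $3\eta$. Telling them apart takes $O(1)$ measurements in the first case and order $\eta^{-2}$ in the second. Moreover, geodesic error is often not the goal. One may want the class of an image, the support of a sparse vector, or a reconstruction with small perceptual loss. Such a feature can become visible long before the signal is accurately known, or long after.

For the simpler problem of denoising $x^*+\mathcal N(0,I_n/s)$, the signal-to-noise ratio (SNR) $s$ at which a feature becomes visible has been studied extensively, both in the Gaussian sequence model of statistics and along the trajectory of a diffusion model~\cite{LC}. We prove that this SNR is the sample complexity of~\eqref{eq:model}, up to a factor depending only on $\sigma$, for every prior and every feature.

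\subsection{Related works}

The closest works are those of Jalal, Karmalkar, Dimakis and Price~\cite{JKDP}, who introduced approximate covering numbers for linear measurements, and of Ma, Wu and Liu~\cite{MWL}. Both treat arbitrary priors, but only the distance from the estimate to the signal, and their upper and lower bounds refer to different accuracies. For structured sets, such as sparse vectors and low rank matrices, nearly optimal one-bit rates in this distance are known~\cite{CY,CMY}. Plan, Vershynin and Yudovina~\cite{PVY} treat the back projection $A^\top y$ as a noisy multiple of $x^*$, and Tang et al.~\cite{Tang} pass it to a diffusion model. Our upper bound builds on that idea. Our main contribution is the converse: no other use of $(A,y)$ saves more than a constant factor, whatever the prior and the feature.

Two lines of work compare regression with a Gaussian channel. The replica method predicts an equivalent Gaussian channel when $m$ is proportional to $n$~\cite{GV,Reeves}, and Barbier et al.~\cite{Barbier} proved the resulting formulas for generalized linear models with independent coordinates. These formulas give mutual information up to $o(n)$, which does not determine whether a given one-bit label is recoverable. Equivalence in the sense of Le Cam does cover all bounded losses~\cite{BL,GN,Reiss}, but it needs a small parameter space and fails without enough smoothness~\cite{BZ}. In high dimensions, results have therefore been transferred one problem at a time. An example is the sparse detection boundary of Ingster, Tsybakov and Verzelen~\cite{ITV}.

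We instead use the less noisy order of K\"orner and Marton~\cite{KM}, in the $\chi^2$ form of Makur and Polyanskiy~\cite{MP}. Its tensorization was applied to inference on graphs by Polyanskiy and Wu~\cite{PW}. We also borrow unbiased estimation of polynomial approximations from functional estimation~\cite{LNS,CL}. We know of no earlier comparison between~\eqref{eq:model} and denoising that holds for all priors, all features and all dimensions.

\subsection{Contributions}
\begin{itemize}
\item Section~\ref{sec:upper} shows that $m$ one-bit measurements are at least as informative as denoising at SNR about $2m/(\pi(1+\sigma^2))$.
\item Section~\ref{sec:lower} contains the main result: even $m$ unquantized measurements are no more informative than denoising at SNR $C_\sigma m$. Bayes and minimax risks for arbitrary features therefore transfer in both directions.
\item Section~\ref{sec:sharp} identifies the equivalent Gaussian model up to a factor $1+o(1)$ in $m$, whenever $m\gg\log\mathrm{Cov}_{\eta,\delta}(R)$ for all fixed $\eta,\delta>0$.
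\item Section~\ref{sec:alg} attains the upper bound with one call to a denoiser, which may be learned.
\end{itemize}

\section{Preliminaries}

Throughout, $n\ge2$ and $\mathrm d_{\mathrm S}(x,x')=\frac1\pi\arccos\langle x,x'\rangle$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\cov$ for covariance, and $\varphi,\Phi$ for the standard normal density and distribution function.

\begin{definition}[Observations]
An observation is a random variable with a specified conditional law given the signal $x$. We use
\[
Y_m=(A,\sign(Ax+\xi)),\qquad L_m=(A,Ax+\xi),\qquad Z_s=x+\mathcal N(0,I_n/s).
\]
Observations listed together are conditionally independent given $x$. A random index is independent of $x$ and is revealed to the observer. We write $N(T)$ for a Poisson variable with mean $T$.
\end{definition}

\begin{definition}[Feature loss and risk]
A feature loss is a function $\ell(x,x')=\|\ff(x)-\ff(x')\|^2\le1$, where $\ff$ is a measurable map from $\Sph$ to a separable Hilbert space. For $x^*\sim R$ and a posterior sample $\widehat x\sim R(\cdot\mid W)$, let
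\begin{equation}\label{eq:risk}
\Risk(W):=\E\,\ell(x^*,\widehat x)=2\,\E\big\|\ff(x^*)-\E[\ff(x^*)\mid W]\big\|^2 .
\end{equation}
\end{definition}

By~\eqref{eq:risk}, every estimator based on $W$ has expected loss at least $\Risk(W)/2$. No continuity of $\ff$ is assumed. Up to scaling, feature losses include squared Euclidean distance, the $0$--$1$ loss of any label with countably many values, Hamming distance between supports, and LPIPS~\cite{LPIPS}. They also include geodesic distance, since $\mathrm d_{\mathrm S}(x,x')=\frac14\E(\sign a^\top x-\sign a^\top x')^2$ for standard Gaussian $a$.

\begin{definition}[Gain and order]
For a prior $\mu$ and a bounded real function $f$, the gain of $W$ is $G(W)=G(W;\mu):=\operatorname{Var}\E[f(x)\mid W]$. We write $W\preceq W'$ if $G(W)\le G(W')$ for all $\mu$ and $f$. We write $W\preceq W'$ on $\Theta$ if this holds for all $\mu$ concentrated on $\Theta$. We also put $v:=\cov_\mu(f(x),x)\in\mathbb R^n$.
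\end{definition}

Cauchy--Schwarz and the law of total variance give
\begin{align}
G(W)&=\max\{\cov(f(x),\psi(W))^2:\ \E\,\psi(W)^2\le1\},\label{eq:dual}\\
G(U,W;\mu)&=G(U;\mu)+\E\,G(W;\mu(\cdot\mid U)),\label{eq:chain}
\end{align}
and the maximum is attained by a bounded $\psi$. By~\eqref{eq:chain}, $W\preceq W'$ implies $(U,W)\preceq(U,W')$. Summing over the coordinates of $\ff$ shows that it also implies $\Risk(W')\le\Risk(W)$ for every prior and feature loss. When $f$ is a density ratio, $G$ is a $\chi^2$ divergence, and so $\preceq$ is the less noisy order by~\cite[Theorem~1]{MP}. Our proofs do not use this identification.

\begin{definition}[Approximate covering number~\cite{JKDP,MWL}]
$\mathrm{Cov}_{\eta,\delta}(R)$ is the least number of $\mathrm d_{\mathrm S}$-balls of radius $\eta$ whose union has $R$-mass at least $1-\delta$.
\end{definition}

\begin{definition}[Gaussian form of one measurement]
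Let $\kappa=(1+\sigma^2)^{-1/2}$. For a row $a$ of $A$ with noise $\xi_1$, put $b=\kappa(a^\top x+\xi_1)$. Then $\omega=(a,b)$ is centered Gaussian with covariance
\[
\Gamma_x=\begin{pmatrix}I_n&\kappa x\\ \kappa x^\top&1\end{pmatrix}.
\]
We let $p_x$ be the density of $\mathcal N(0,\Gamma_x)$ for \emph{every} $x$ with $\|x\|<1/\kappa$, and write $\E_x,\Pr_x$ accordingly. The eigenvalues of $\Gamma_x$ are $1$ and $1\pm\kappa\|x\|$.
\end{definition}

\section{Main results}

The first two subsections together give, for every prior and every feature loss,
\[
\Risk(Z_{C_\sigma m})-e^{-m}\ \le\ \Risk(L_m)\ \le\ \Risk(Y_m)\ \le\ \Risk(Z_{c_\sigma m/2})+e^{-m/8}.
\]
The constants multiply only the sample size. The error itself is not multiplied by any factor.

\subsection{Upper bound}\label{sec:upper}

\begin{theorem}[One-bit measurements dominate denoising]\label{thm:upper}
Let $c_\sigma=2\kappa^2/\pi$. For all $T>0$ we have $Z_{c_\sigma T}\preceq Y_{N(T)}$. For every prior, every feature loss, $m\ge1$ and $\varepsilon\in(0,1)$,
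\begin{equation}\label{eq:upper}
\Risk(Y_m)\le\Risk(Z_{(1-\varepsilon)c_\sigma m})+e^{-\varepsilon^2m/2}.
\end{equation}
\end{theorem}

All of our comparisons reduce to an inequality for a single measurement. A \emph{stream} $\mathcal E$ consists of a positive semidefinite matrix $F$ and observations $W_1,W_2,\dots$ with rates $\nu_k\ge0$, where $\sum_k\nu_k<\infty$. Its output $\mathcal E_T$ at time $T$ consists of $(TF)^{1/2}x+\mathcal N(0,I_n)$ and, independently for each $k$, a Poisson$(\nu_kT)$ number of copies of $W_k$. Its gain rate is
\[
\dot G(\mathcal E):=v^\top Fv+\sum_k\nu_kG(W_k).
\]

\begin{lemma}[Comparison of streams]\label{lem:stream}
Let $\Theta\subseteq\Sph$ be a Borel set. If $\dot G(\mathcal E)\le\dot G(\mathcal E')$ for all priors on $\Theta$ and all bounded $f$, then $\mathcal E_T\preceq\mathcal E'_T$ on $\Theta$ for all $T>0$.
\end{lemma}

This is an infinitesimal form of the tensorization of the less noisy order. Theorem~\ref{thm:upper} follows because back projection gives $G(Y_1)\ge c_\sigma\|v\|^2$. The proofs are in Appendix~\ref{app:upper}.

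\subsection{Lower bound}\label{sec:lower}

\begin{theorem}[Denoising dominates compressed sensing]\label{thm:lower}
For every $\sigma>0$ there is a constant $C_\sigma=O(\kappa^2(1-\kappa)^{-10})$ with the following properties. For each $T>0$ there is a random SNR $S(T)$, whose law depends only on $\sigma$ and $T$, such that
\[
Y_{N(T)}\preceq L_{N(T)}\preceq Z_{S(T)},\qquad \Pr\big(S(T)>C_\sigma T/5\big)\le e^{-T}.
\]
For every dimension, every prior, every feature loss and $m\ge1$,
\begin{equation}\label{eq:lower}
\Risk(Y_m)\ge\Risk(L_m)\ge\Risk(Z_{C_\sigma m})-e^{-m}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
\textup{(i)} Let $M=\max\{8,\lceil2C_\sigma/c_\sigma\rceil\}$. For every prior and feature loss,
\[
\Risk(Y_{Mm})\le\Risk(L_m)+2e^{-m}.
\]
For $\sigma\ge1$, the factor $M$ is bounded by an absolute constant.

\textup{(ii)} For every nonempty $\Theta\subseteq\Sph$, inequalities~\eqref{eq:upper} and~\eqref{eq:lower} remain true when $\Risk(W)$ is replaced by the minimax risk $2\inf_{\widehat\ff}\sup_{x\in\Theta}\E\big[\|\widehat\ff(W)-\ff(x)\|^2\mid x\big]$.
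\end{corollary}

Part (ii) turns results on testing, support recovery and functional estimation in the Gaussian sequence model on the sphere into results for~\eqref{eq:model}, with no restriction on $n/m$. One might try to prove Theorem~\ref{thm:lower} by simulating the measurements from $Z_s$. This is impossible even for one measurement.

\begin{proposition}[No simulation]\label{prop:nosim}
There is $c>0$, depending only on $\sigma$, such that for every $s$ and all large enough $n$, no randomized function of $Z_s$ is within total variation $c$ of $Y_1$ for all $x\in\Sph$.
\end{proposition}

We outline the proof of Theorem~\ref{thm:lower}. By~\eqref{eq:dual}, we must bound $\cov_\mu(f,H)$, where $H(x)=\E_x\psi$ is the mean of an arbitrary statistic of one measurement. It is enough to reproduce this mean from Gaussian observations with a comparable second moment. We do so by splitting $H$ into polynomials and estimating the piece of degree $k$ at an SNR proportional to $k$. Put
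\[
\gamma=1-\kappa,\qquad B=\frac{6\kappa}{\gamma},\qquad \beta=\frac{\gamma^2}{32},\qquad t_k=2B^2k,\qquad \lambda_k=\frac{288}{\gamma^2\beta}e^{-\beta k},
\]
and measure the size of a smooth function $h$ near $x$ by
\[
\|h\|_x:=\sup_{l\ge0}\frac{\|\nabla^lh(x)\|}{l!\,B^l}.
\]

\begin{lemma}[Polynomials]\label{lem:poly}
For every polynomial $P$ on $\mathbb R^n$ and every $t>0$,
\[
\cov_\mu(f,P)^2\le G(Z_t)\;\E_{x\sim\mu}\sum_{l\ge0}\frac{\|\nabla^lP(x)\|^2}{l!\,t^l}.
\]
If $\deg P\le k$ with $k\ge1$, then $\cov_\mu(f,P)^2\le2\,G(Z_{t_k})\,\E_{x\sim\mu}\|P\|_x^2$.
\end{lemma}

The next lemma is the key step. We control $\psi$ only in $L^2(q)$, where $q=\int p_x\,d\mu(x)$ depends on the prior, whereas the Taylor series of $H$ at the origin is controlled by the norm in $L^2(p_0)$. The ratio $p_0/q$ is unbounded. We truncate $\psi$ where this ratio is large, at a level that grows with the degree. The discarded part is bounded by differentiating at $x$ itself.

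\begin{lemma}[Dimension free approximation]\label{lem:approx}
Let $\psi:\mathbb R^{n+1}\to\mathbb R$ be measurable with at most polynomial growth. Put $H(x)=\E_x\psi$ and $V(x)=\E_x\psi^2$.

\textup{(i)} For $\|x\|\le1$ we have $\|H\|_x\le\sqrt{V(x)}$.

\textup{(ii)} If $\int V\,d\mu\le1$ for a prior $\mu$ on $\Sph$, there are polynomials $P_k$ of degree at most $k$ such that
\[
\|H-P_k\|_x\le\frac2\gamma\big(1+\sqrt{V(x)}\big)e^{-\beta k}\qquad\text{for all }k\ge0,\ x\in\Sph.
\]
\end{lemma}

\begin{lemma}[Gain of one measurement]\label{lem:one}
In the setting of Lemma~\ref{lem:approx}\textup{(ii)}, for every $K\ge0$,
\begin{equation}\label{eq:tail}
\cov_\mu(f,H-P_K)^2\le e^{-\beta K}\sum_{k\ge1}\lambda_kG(Z_{t_k}).
\end{equation}
In particular, $G(L_1)\le\sum_{k\ge1}\lambda_kG(Z_{t_k})$ for all $\mu$ and $f$.
\end{lemma}

Lemma~\ref{lem:stream} now bounds the measurements by a stream of Gaussian observations. The total SNR of that stream is $O(T)$, because $t_k$ grows linearly and $\lambda_k$ decays geometrically. The proofs are in Appendix~\ref{app:lower}.

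\subsection{Sharp equivalence}\label{sec:sharp}

Let $\Omega(u)=\varphi(u)^2/(\Phi(u)\Phi(-u))$. For $g\sim\mathcal N(0,1)$, define
\[
J=\frac1{\sigma^2}\,\E\,\Omega(g/\sigma),\qquad
J'=\frac{(1+\sigma^2)^2}{\sigma^6}\,\E\big[g^2\,\Omega(g/\sigma)\big].
\]
Here $J$ is the Fisher information of~\eqref{eq:model} per measurement in directions tangent to the sphere. Appendix~\ref{app:sharp} shows that $J'\ge(1+\sigma^{-2})J$.

Given $\eta,\delta$ and $m$, fix a cover attaining $\mathrm{Cov}_{\eta,\delta}(R)$. The observation $Z_T^\sharp$ has three parts, with independent noises:
\begin{enumerate}
\item a pilot $Z_{\eta m}$, from which we compute the nearest center $w$ of the cover;
\item the noisy signal $Z_{JT}$;
\item the scalar $w^\top x^*+\mathcal N\big(0,\,1/((J'-J)T)\big)$.
\end{enumerate}
Since $w^\top x^*=1-\|x^*-w\|^2/2$, the scalar is a noisy reading of the squared error of $w$.

\begin{theorem}[Sharp equivalence]\label{thm:sharp}
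For every $\sigma>0$ there are $\eta_0,c,C>0$ with the following property. For every prior $R$, every feature loss, $0<\eta\le\eta_0$, $\delta\in[0,1)$ and positive integer $m\ge\eta^{-3}\log\mathrm{Cov}_{\eta,\delta}(R)$,
\[
\Risk\big(Z^\sharp_{(1+C\eta)m}\big)-\Delta\ \le\ \Risk(Y_m)\ \le\ \Risk\big(Z^\sharp_{(1-C\eta)m}\big)+\Delta,
\qquad \Delta=4\delta+Ce^{-c\eta^3m}.
\]
\end{theorem}

\begin{remark}[The scalar cannot be omitted]\label{rem:scalar}
Fix $w\in\Sph$ and test $x^*=w$ against an equally likely alternative. First let the alternative be a point at Euclidean distance $m^{-1/2}$ from $w$. Then $w^\top x^*$ changes by only $1/(2m)$, so the scalar is asymptotically useless and the equivalent SNR is $Jm$. Next let the alternative be uniform on $\{x\in\Sph:w^\top x=1-m^{-1/2}\}$, and let $n\to\infty$ before $m\to\infty$. The part of a Gaussian observation orthogonal to $w$ is then indistinguishable from noise, and the equivalent SNR is $J'm$. In both cases one ball centered at $w$ covers the prior for large $m$, so the theorem applies. Hence no single SNR is sharp for all tasks. Also, any constant valid in~\eqref{eq:lower} is at least $J'$, which has order $\sigma^{-3}$ as $\sigma\to0$. The scalar plays the same role as the extra $m^{-1/4}$ term in the detection boundary of~\cite{ITV}.
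\end{remark}

\begin{remark}[Exact thresholds]
The conditional densities of the scalar are dominated by one function of integral $O(\sqrt m)$. The scalar therefore multiplies the best probability of guessing a label by at most $O(\sqrt m)$, and a sufficiently steep denoising threshold $s^*$ gives the one-bit threshold $s^*/J$. For example, let $R$ be uniform on $\{\pm n^{-1/2}\}^n$. The best probability of exact recovery from $Z_s$ is $\Phi(\sqrt{s/n})^n$, and the log covering number is at most $n\log2$. So the threshold for exact recovery from~\eqref{eq:model} is $m=(2+o(1))\,n\log n/J$.
\end{remark}

The proof uses the pilot to restrict the prior to a small cap, as is customary in Le Cam theory~\cite{GN}. On a cap, only the linear part of $H$ contributes to first order, which gives the following lemma. The proofs are in Appendix~\ref{app:sharp}.

\begin{lemma}[Gain on a cap]\label{lem:cap}
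Let $w\in\Sph$ and $F_w=JI_n+(J'-J)ww^\top$. There are $r_0,C>0$, depending only on $\sigma$, such that for $0<r\le r_0$, every prior on $\{x\in\Sph:\|x-w\|\le r\}$ and every bounded $f$,
\[
\big|G(Y_1)-v^\top F_wv\big|\le Cr\,\mathcal G,\qquad
\mathcal G:=\|v\|^2+r^2G(Z_{1/r^2})+\sum_{k\ge1}\lambda_kG(Z_{t_k}).
\]
\end{lemma}

\section{Algorithm}\label{sec:alg}

The upper bound can be attained without sampling from the one-bit posterior. The back projection used in~\cite{PVY,Tang} has too little variance in the direction of $x^*$ to be a sample of any $Z_s$. A random rescaling repairs this without knowledge of $x^*$.

\medskip\noindent\textbf{Algorithm 1.} The inputs are $(A,y)$, a parameter $\varepsilon\in(0,1)$, and a possibly randomized denoiser $\mathcal D$ for SNR $s=(1-\varepsilon)^2c_\sigma m$.
\begin{enumerate}
\item Draw $g\sim\mathcal N(0,1)$ and let $\alpha$ be $(1-\varepsilon)(1+g/\sqrt m)$, clipped to $[-1,1]$.
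\item Draw $\zeta\sim\mathcal N(0,I_n)$ and set $z=s^{-1/2}\big(\alpha A^\top y/\sqrt m+\sqrt{1-\alpha^2}\,\zeta\big)$.
\item Return $\mathcal D(z)$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
For every $x^*\in\Sph$, the law of $z$ is within total variation $Cm^{-1/2}+2e^{-\varepsilon^2m/2}$ of $\mathcal N(x^*,I_n/s)$, where $C$ depends only on $\sigma$.
\end{proposition}

So, for any loss in $[0,1]$, a learned denoiser performs on one-bit data as it does on true signals in Gaussian noise, up to this error. No Wasserstein condition on the learned prior is needed. Now suppose that $\mathcal D$ samples from $R(\cdot\mid Z_s)$, as an ideal reverse diffusion does. By Theorem~\ref{thm:lower}, Algorithm~1 with $O_\sigma(m)$ signs has loss at most $\Risk(L_m)+O_\sigma(m^{-1/2})$, for all feature losses at once.

\section{Conclusion}

At any fixed positive noise level, the number of Gaussian one-bit measurements needed for a feature is, up to constants, the SNR at which denoising reveals that feature. Above the covering number scale the correspondence has exact constants and involves one additional scalar. We have not found the best $C_\sigma$. As $\sigma\to0$, Remark~\ref{rem:scalar} and Theorem~\ref{thm:lower} place it between orders $\sigma^{-3}$ and $\sigma^{-20}$. Our results do not cover the noiseless model or non-Gaussian sensing matrices, and finding Gaussian equivalents for them is open.

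\begin{thebibliography}{99}\small
\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem{BB} P. Boufounos, R. Baraniuk. 1-bit compressive sensing. \emph{CISS}, 2008.
\bibitem{BL} L. Brown, M. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.}, 1996.
\bibitem{BZ} L. Brown, C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.}, 1998.
\bibitem{CL} T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{CMY} J. Chen, A. Mazumdar, M. Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.
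\bibitem{CY} J. Chen, M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951, 2024.
\bibitem{Gold} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.}, 2010.
\bibitem{GN} I. Grama, M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields}, 1998.
\bibitem{GV} D. Guo, S. Verd\'u. Randomly spread CDMA: asymptotics via statistical physics. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{ITV} Yu. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 2010.
\bibitem{JKDP} A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. \emph{ICML}, 2021.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KM} J. K\"orner, K. Marton. Comparison of two noisy channels. \emph{Topics in Information Theory}, 1977.
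\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{LC} M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. \emph{ICML}, 2024.
\bibitem{MWL} J. Ma, Y. Wu, Z. Liu. Recovery guarantees for posterior sampling of one-bit compressed sensing. arXiv:2610.11834, 2026.
\bibitem{MP} A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{PVY} Y. Plan, R. Vershynin, E. Yudovina. High-dimensional estimation with geometric constraints. \emph{Inf. Inference}, 2017.
\bibitem{PW} Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2020.
\bibitem{Reeves} G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580, 2017.
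\bibitem{Reiss} M. Rei\ss. Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.}, 2008.
\bibitem{Samp} M. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 1953.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{Tang} A. Tang, Y. Chen, S. Xue, Z. Liu. Learning single index models with diffusion priors. \emph{ICML}, 2025.
\bibitem{LPIPS} R. Zhang, P. Isola, A. Efros, E. Shechtman, O. Wang. The unreasonable effectiveness of deep features as a perceptual metric. \emph{CVPR}, 2018.
\end{thebibliography}

\appendix

\section{Upper bound proofs}\label{app:upper}

We repeatedly use the Poisson Chernoff bound. The quantity $e^{-T}(eT/m)^m$ bounds $\Pr(N(T)\ge m)$ when $m\ge T$, and it bounds $\Pr(N(T)\le m)$ when $m\le T$. We also use that risks lie in $[0,1]$ and do not increase when observations are added.

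\subsection{Proof of Lemma~\ref{lem:stream}}

Assume $|f|\le1$. We first show that, as $h\to0$,
\begin{equation}\label{eq:short}
G(\mathcal E_h)=h\,\dot G(\mathcal E)+O(h^{3/2})
\end{equation}
uniformly in $\mu$. The implied constants may depend on $n$, $F$ and $\sum_k\nu_k$.

Let $U=(hF)^{1/2}x+\mathcal N(0,I_n)$. The posterior given $U$ is $\mu$ reweighted by $e^{\chi(x)}$, where
\[
\chi(x)=\sqrt h\,U^\top F^{1/2}x-\tfrac h2x^\top Fx,\qquad \sup|\chi|=O\big(\sqrt h\,(1+\|U\|)\big).
\]
Consider the mean of $f$ under $\mu$ reweighted by $e^{\theta\chi}$, as a function of $\theta\in[0,1]$. Its derivative at $0$ is $\cov_\mu(f,\chi)$. Its second derivative is a third joint central moment, of absolute value at most $8\sup|\chi|^2$. Therefore
\[
\E[f\mid U]-\E f=\sqrt h\,U^\top F^{1/2}v+O\big(h(1+\|U\|^2)\big),
\]
and so $G(U)=h\,v^\top Fv+O(h^{3/2})$. Since this is uniform in $\mu$, identity~\eqref{eq:chain} gives $G(W_k,U)=G(W_k)+O(h)$.

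The Poisson counts are independent of $x$, so $G(\mathcal E_h)$ is the average of the gains given the counts. No copy arrives with probability $1-O(h)$. Exactly one arrives and is of type $k$ with probability $\nu_kh(1-O(h))$. Two or more arrive with probability $O(h^2)$. All gains are at most $1$, which proves~\eqref{eq:short}.

Now take $h=T/M$ for a large integer $M$. By sufficiency, $\mathcal E_T$ has the same gain as $M$ conditionally independent copies of $\mathcal E_h$, and likewise for $\mathcal E'$. Replace the copies of $\mathcal E_h$ by copies of $\mathcal E'_h$ one at a time. At each step, condition on the other $M-1$ copies. The resulting posterior is concentrated on $\Theta$, so~\eqref{eq:chain},~\eqref{eq:short} and the hypothesis show that the gain drops by at most $O(h^{3/2})$. The total drop is $O(T\sqrt h)$, which vanishes as $M\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

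For a unit vector $u$, let $\psi=\sign(b)\,u^\top a$. Then $\E\psi^2=1$. Since $\E_x[a\mid b]=\kappa bx$, we have $\E_x\psi=\kappa\,\E|b|\,u^\top x=\sqrt{c_\sigma}\,u^\top x$. Maximizing over $u$ in~\eqref{eq:dual} gives $G(Y_1)\ge c_\sigma\|v\|^2$.

Apply Lemma~\ref{lem:stream} to the stream with $F=c_\sigma I_n$ and no other observations, and to the stream with $F=0$ and $Y_1$ at rate $1$. This gives $Z_{c_\sigma T}\preceq Y_{N(T)}$. For $T=(1-\varepsilon)m$ we have $\Pr(N(T)\ge m)\le e^{-\varepsilon^2m/2}$. Hence
\[
\Risk(Z_{c_\sigma T})\ge\Risk(Y_{N(T)})\ge\Risk(Y_m)-e^{-\varepsilon^2m/2}.\qquad\qed
\]

\section{Lower bound proofs}\label{app:lower}

\paragraph{Proof roadmap.} We prove Lemmas~\ref{lem:poly}--\ref{lem:one} in order, and then deduce the theorem and its corollary. We use three standard facts about a standard Gaussian vector $\zeta$ (see~\cite{Janson}). Let $\He_l(u)=\E(u+i\zeta)^{\otimes l}$ be the Hermite tensor. It equals $(-1)^l$ times the $l$th derivative of the standard Gaussian density, divided by that density.
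\begin{itemize}
\item \emph{Orthogonality.} The variables $\langle M,\He_l(\zeta)\rangle$ are orthogonal for different $l$. Their second moment is at most $l!\,\|M\|^2$, with equality for symmetric tensors $M$.
\item \emph{Hypercontractivity.} A polynomial of degree $d$ in $\zeta$ has $L^4$ norm at most $3^{d/2}$ times its $L^2$ norm.
\item \emph{Mehler's formula.} For $\|x\|<1/\kappa$ we have $p_x/p_0=\sum_{j\ge0}\frac{\kappa^j}{j!}\langle x^{\otimes j},\He_j(a)\rangle\He_j(b)$ in $L^2(p_0)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:poly}}

Let $\phi(z)=\E\,P(z+i\zeta'/\sqrt t)$ with $\zeta'$ standard Gaussian. This is a real polynomial. Taylor expansion of $P$ at $x$ gives
\[
\phi(x+\zeta/\sqrt t)=\sum_{l\ge0}\frac{t^{-l/2}}{l!}\langle\nabla^lP(x),\He_l(\zeta)\rangle .
\]
By orthogonality, $\E[\phi(Z_t)\mid x]=P(x)$ and $\E[\phi(Z_t)^2\mid x]=\sum_l\|\nabla^lP(x)\|^2/(l!\,t^l)$. The first claim follows from~\eqref{eq:dual}. If $\deg P\le k$ and $t=t_k$, the sum is at most
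\[
\|P\|_x^2\sum_{l\le k}\frac{l!\,B^{2l}}{t_k^l}\le\|P\|_x^2\sum_{l\le k}2^{-l}\le2\|P\|_x^2 ,
\]
because $l!\le k^l$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

For a function $\phi$ of at most polynomial growth, write $H_\phi(x)=\int\phi\,p_x$. It is smooth on $\|x\|<1/\kappa$, and derivatives may be taken under the integral.

\paragraph{Step 1: derivatives at $x$.} We show that for $\|x\|\le1$ and every event $E$,
\begin{equation}\label{eq:local}
\|H_{\psi\mathbf 1_E}\|_x\le\sqrt{V(x)}\;\Pr\nolimits_x(E)^{1/4}.
\end{equation}
The characteristic function of $p_x$ at $(u,\tau)$ is $\exp(-\|u\|^2/2-\tau^2/2-\kappa\tau u^\top x)$. Hence $\partial_{x_i}p_x=\kappa\,\partial_{a_i}\partial_b\,p_x$. Let $M$ be a tensor of order $l$ on $\mathbb R^n$ with $\|M\|=1$, and let $e_b$ be the last coordinate vector of $\mathbb R^{n+1}$. Then $\langle M,\nabla_x^lp_x\rangle=D\,p_x$, where
\[
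D(\omega)=\kappa^l\Big\langle(\Gamma_x^{-1/2})^{\otimes2l}(M\otimes e_b^{\otimes l}),\ \He_{2l}(\Gamma_x^{-1/2}\omega)\Big\rangle .
\]
Under $p_x$ the vector $\Gamma_x^{-1/2}\omega$ is standard Gaussian, and all eigenvalues of $\Gamma_x$ are at least $\gamma$. Thus
\[
\|D\|_{L^2(p_x)}\le\kappa^l\gamma^{-l}\sqrt{(2l)!}\le l!\,(2\kappa/\gamma)^l .
\]
The polynomial $D$ has degree at most $2l$, so hypercontractivity gives $\|D\|_{L^4(p_x)}\le l!\,B^l$. By H\"older's inequality with exponents $2,4,4$,
\[
|\langle M,\nabla^lH_{\psi\mathbf 1_E}(x)\rangle|=|\E_x[\psi\mathbf 1_ED]|\le\sqrt{V(x)}\,\Pr\nolimits_x(E)^{1/4}\,l!\,B^l .
\]
Taking the supremum over $M$ and $l$ proves~\eqref{eq:local}. Part (i) is the case $E=\mathbb R^{n+1}$.

\paragraph{Step 2: the Taylor series at the origin.} By Mehler's formula, for $\|x\|<1/\kappa$,
\[
H_\phi(x)=\sum_{j\ge0}\langle M_j,x^{\otimes j}\rangle,\qquad M_j=\frac{\kappa^j}{j!}\,\E_0[\phi\,\He_j(a)\He_j(b)].
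\]
Under $p_0$ the variables $a$ and $b$ are independent. So $\langle M,\He_j(a)\rangle\He_j(b)$ has $L^2$ norm at most $j!\,\|M\|$, and therefore $\|M_j\|\le\kappa^j\|\phi\|_{L^2(p_0)}$. In particular, the series may be differentiated term by term.

For $x\in\Sph$, the $l$th derivative of the $j$th term has norm at most $l!\binom jl\|M_j\|$. Also $\binom jlB^{-l}\le(1+1/B)^j$ and $\kappa(1+1/B)=1-5\gamma/6\le1-\gamma/2$. Let $\mathcal T_kH_\phi$ be the sum of the terms with $j\le k$. Then
\begin{equation}\label{eq:global}
\|H_\phi-\mathcal T_kH_\phi\|_x\le\sum_{j>k}(1-\gamma/2)^j\,\|\phi\|_{L^2(p_0)}\le\frac2\gamma\,e^{-\gamma k/2}\,\|\phi\|_{L^2(p_0)} .
\end{equation}

\paragraph{Step 3: the ratio $p_0/q$ is rarely large.} Let $q=\int p_{x'}\,d\mu(x')$. For $x'\in\Sph$, let $e$ be a unit eigenvector of $\Gamma_{x'}$ with eigenvalue $\gamma$. The other eigenvalues are at least $1$, and $\det\Gamma_{x'}\le1$. Hence
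\[
\frac{p_0(\omega)}{p_{x'}(\omega)}=\sqrt{\det\Gamma_{x'}}\,\exp\Big(\tfrac12\omega^\top(\Gamma_{x'}^{-1}-I)\omega\Big)\le\exp\Big(\frac{(e^\top\omega)^2}{2\gamma}\Big).
\]
For any $x\in\Sph$, under $p_x$ the variable $e^\top\omega$ is centered Gaussian with variance at most $2$. So $\E_x(p_0/p_{x'})^{\gamma/4}\le\E_x\exp((e^\top\omega)^2/8)\le\sqrt2$. The function $u\mapsto u^{-\gamma/4}$ is convex, so Jensen's inequality gives $\E_x(p_0/q)^{\gamma/4}\le\sqrt2$. By Markov's inequality, the event $E_k=\{p_0>e^{\gamma k/2}q\}$ satisfies
\begin{equation}\label{eq:rare}
\Pr\nolimits_x(E_k)\le\sqrt2\,e^{-\gamma^2k/8}\qquad\text{for all }x\in\Sph .
\end{equation}

\paragraph{Step 4: the polynomials.} Let $\psi_k=\psi\mathbf 1_{E_k^c}$ and $P_k=\mathcal T_kH_{\psi_k}$. Since $\int\psi^2q=\int V\,d\mu\le1$, we have $\|\psi_k\|_{L^2(p_0)}\le e^{\gamma k/4}$. Write $H-P_k=H_{\psi\mathbf 1_{E_k}}+(H_{\psi_k}-P_k)$. Bound the first term by~\eqref{eq:local} and~\eqref{eq:rare}, and the second by~\eqref{eq:global}. This gives
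\[
\|H-P_k\|_x\le2^{1/8}\sqrt{V(x)}\,e^{-\gamma^2k/32}+\frac2\gamma e^{-\gamma k/4}\le\frac2\gamma\big(1+\sqrt{V(x)}\big)e^{-\beta k}.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:one}}

For $k\ge1$, let $D_k=P_k-P_{k-1}$. It has degree at most $k$. Since $1+e^\beta\le3$, Lemma~\ref{lem:approx} gives $\|D_k\|_x\le6\gamma^{-1}(1+\sqrt{V(x)})e^{-\beta k}$. Also $\int(1+\sqrt V)^2d\mu\le4$. By Lemma~\ref{lem:poly},
\[
\cov_\mu(f,D_k)^2\le288\,\gamma^{-2}e^{-2\beta k}\,G(Z_{t_k}).
\]
Since $|h(x)|\le\|h\|_x$, we have $H-P_K=\sum_{k>K}D_k$ in $L^2(\mu)$. Cauchy--Schwarz gives
\[
\cov_\mu(f,H-P_K)^2\le\Big(\sum_{k>K}e^{-\beta k}\Big)\sum_{k>K}288\,\gamma^{-2}e^{-\beta k}G(Z_{t_k}).
\]
The first factor is at most $e^{-\beta K}/\beta$, which proves~\eqref{eq:tail}.

Finally, let $\psi$ attain the maximum in~\eqref{eq:dual} for $L_1$. Then $\int V\,d\mu\le1$ and $G(L_1)=\cov_\mu(f,H)^2$. As $P_0$ is constant, the case $K=0$ gives the last claim. \qed

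\subsection{Proof of Theorem~\ref{thm:lower}}

The observation $Y_m$ is a function of $L_m$, so $Y_m\preceq L_m$. Apply Lemmas~\ref{lem:stream} and~\ref{lem:one} to the stream with $L_1$ at rate $1$ and the stream with each $Z_{t_k}$ at rate $\lambda_k$, both with $F=0$. Independent Gaussian observations of $x$ are equivalent to a single one whose SNR is the sum of theirs. Thus $L_{N(T)}\preceq Z_{S(T)}$, where $S(T)=\sum_kt_kN_k$ and the $N_k$ are independent Poisson$(\lambda_kT)$. Here $Z_0$ is the empty observation.

Let $\theta=\beta/(4B^2)$, so that $\theta t_k=\beta k/2$. Let $\Lambda=576\,\gamma^{-2}\beta^{-2}$. Then
\[
\log\E\,e^{\theta S(T)}=T\sum_{k\ge1}\lambda_k(e^{\beta k/2}-1)\le\Lambda T .
\]
Set $C_\sigma=5(\Lambda+1)/\theta$, which is $O(\kappa^2\gamma^{-10})$ with an absolute implied constant. Markov's inequality gives $\Pr(S(T)>C_\sigma T/5)\le e^{-T}$.

Take $T=5m$. Then $\Pr(N(T)\le m)\le(5e^{-4})^m\le e^{-2m}$, and so
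\[
\Risk(L_m)+e^{-2m}\ge\Risk(L_{N(T)})\ge\Risk(Z_{S(T)})\ge\Risk(Z_{C_\sigma m})-e^{-5m}.
\]
Since $e^{-2m}+e^{-5m}\le e^{-m}$, this proves~\eqref{eq:lower}. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (i), apply~\eqref{eq:upper} with $Mm$ measurements and $\varepsilon=1/2$, and then apply~\eqref{eq:lower}. The ratio $C_\sigma/c_\sigma=O(\gamma^{-10})$ is bounded for $\sigma\ge1$.

For (ii), it suffices to show that the minimax risk is the supremum of $\Risk(W)$ over finitely supported priors on $\Theta$. For each observation involved, the conditional laws are dominated by one probability measure $\nu$. We may restrict to estimators with values in the closed convex hull of the range of $\ff$. These form a weakly compact convex subset of the Hilbert-valued space $L^2(\nu)$. The average loss is convex and norm continuous on this set, hence weakly lower semicontinuous. It is linear in the prior and continuous in total variation. Sion's minimax theorem~\cite{Sion} therefore allows us to exchange the infimum and the supremum. \qed

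\subsection{Proof of Proposition~\ref{prop:nosim}}

For a true measurement $(a,y)$, put $u=ya$. Then $\|u\|^2\ge n-n^{2/3}$ with probability tending to one, and $u^\top x$ has density $2\varphi(t)\Phi(t/\sigma)$. This density equals $\varphi(0)$ at $t=0$ and has positive slope there. So there are an interval $\mathcal I$ and $c>0$, depending only on $\sigma$, with $\Pr(u^\top x\in\mathcal I)\ge\varphi(0)|\mathcal I|+2c$.

Let $\vartheta\sim\mathcal N(0,I_n/n)$ and $x=\vartheta/\|\vartheta\|$. Since $\|\vartheta\|\to1$, the event
\[
E=\{u^\top\vartheta\in\mathcal I,\ \|u\|^2\ge n-n^{2/3}\}
\]
has probability at least $\varphi(0)|\mathcal I|+2c-o(1)$.

Now suppose that $u$ is produced from $Z_s$. Replacing $Z_s$ by $\vartheta+\mathcal N(0,I_n/s)$ changes its joint law with $\vartheta$ by at most $\sqrt s\,\E\big|\|\vartheta\|-1\big|=o(1)$ in total variation. Given this new observation and $u$, the variable $u^\top\vartheta$ is Gaussian with variance $\|u\|^2/(n+s)$. Thus $\Pr(E)\le\varphi(0)|\mathcal I|+o(1)$. For large $n$, the two conditional laws of $u$ therefore differ by more than $c$ in total variation for some $x$. \qed

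\section{Sharp equivalence proofs}\label{app:sharp}

From now on, $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

\subsection{The Fisher information}

Under $p_x$, the vector $a$ is standard Gaussian and $y=\sign b$ satisfies
\[
\Pr\nolimits_x(y\mid a)=\Phi\Big(\frac{y\,\kappa\,a^\top x}{\sqrt{1-\kappa^2\|x\|^2}}\Big).
\]
At a unit vector $x$, the gradient in $\mathbb R^n$ of the logarithm of this probability is
\begin{equation}\label{eq:score}
\mathsf s_x(a,y)=\frac{y\,\varphi(a^\top x/\sigma)}{\Phi(y\,a^\top x/\sigma)}\Big(\frac a\sigma+\frac{(a^\top x)\,x}{\sigma^3}\Big).
\end{equation}
Given $a$, the square of the scalar factor has mean $\Omega(a^\top x/\sigma)$. Splitting $a$ along $x$ and $x^\perp$ gives
\[
\E_x\,\mathsf s_x\mathsf s_x^\top=J(I_n-xx^\top)+J'xx^\top=F_x .
\]

We next check that $J'\ge(1+\sigma^{-2})J$. The function $h(u)=\varphi(u)/\Phi(-u)$ is convex~\cite{Samp}. Therefore $\Omega(u)/\varphi(u)=h(u)+h(-u)$ is nondecreasing in $|u|$. The probability density proportional to $\varphi(g)\Omega(g/\sigma)$ is thus the $\mathcal N(0,\sigma^2/(1+\sigma^2))$ density reweighted by a nondecreasing function of $|g|$. Its second moment is at least $\sigma^2/(1+\sigma^2)$, which gives the claim.

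\subsection{Proof of Lemma~\ref{lem:cap}}

Let $\Theta$ denote the cap.

\paragraph{Step 1: linearization.} Let $\psi,H,V$ be as in Lemma~\ref{lem:approx}(ii), and let $x_0\in\Theta$ satisfy $V(x_0)\le1$. We claim that
\begin{equation}\label{eq:lin}
\big|\cov_\mu(f,H)-\nabla H(x_0)^\top v\big|\le Cr\sqrt{\mathcal G}.
\end{equation}
Take $K=\lceil2\beta^{-1}\log(1/r)\rceil$, so that $e^{-\beta K}\le r^2$. Choose $r_0$ small enough that $K\ge2$, $8Br\le1$ and $8B^2r^2K\le1$ for all $r\le r_0$. Lemmas~\ref{lem:approx} and~\ref{lem:one} give
\begin{equation}\label{eq:three}
|\cov_\mu(f,H-P_K)|\le r\sqrt{\mathcal G},\qquad
\|\nabla H(x_0)-\nabla P_K(x_0)\|\le Cr^2,\qquad \|P_K\|_{x_0}\le C .
\end{equation}
Subtract from $P_K$ its first order Taylor polynomial at $x_0$. The remainder is
\[
Q(x)=\sum_{j=2}^K\langle M_j,(x-x_0)^{\otimes j}\rangle,\qquad\|M_j\|\le CB^j .
\]
For $x\in\Theta$ we have $\|x-x_0\|\le2r$. Using $\binom jl\le2^j$ and $4Br\le1/2$, we get
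\[
\|\nabla^lQ(x)\|\le C\,l!\sum_{j\ge\max\{2,l\}}(2B)^j(2r)^{j-l}\le C\,l!\,(2B)^l\,r^{\max\{2-l,0\}} .
\]
Since $l!\le2K^{l-2}$ for $2\le l\le K$ and $4B^2r^2K\le1/2$,
\[
\sum_{l\le K}\frac{r^{2l}\|\nabla^lQ(x)\|^2}{l!}\le Cr^4+C\sum_{l=2}^Kl!\,(2Br)^{2l}\le Cr^4 .
\]
Lemma~\ref{lem:poly} with $t=r^{-2}$ now gives $|\cov_\mu(f,Q)|\le Cr^2\sqrt{G(Z_{1/r^2})}\le Cr\sqrt{\mathcal G}$. As $\cov_\mu(f,P_K)=\nabla P_K(x_0)^\top v+\cov_\mu(f,Q)$, this and~\eqref{eq:three} prove~\eqref{eq:lin}.

\paragraph{Step 2: the gain from above.} Let $\psi(a,y)$ attain the maximum in~\eqref{eq:dual} for $Y_1$. Since $\int V\,d\mu\le1$, some $x_0\in\Theta$ has $V(x_0)\le1$. By Cauchy--Schwarz,
\[
|\nabla H(x_0)^\top v|=|\E_{x_0}[\psi\,\mathsf s_{x_0}^\top v]|\le\|F_{x_0}^{1/2}v\|\le\|F_w^{1/2}v\|+Cr\|v\| .
\]
The last step uses $F_{x_0}^{1/2}-F_w^{1/2}=(\sqrt{J'}-\sqrt J)(x_0x_0^\top-ww^\top)$. By~\eqref{eq:lin},
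\[
\sqrt{G(Y_1)}\le\|F_w^{1/2}v\|+Cr\sqrt{\mathcal G}.
\]

\paragraph{Step 3: the gain from below.} We may assume $v\ne0$. Let $\psi_0=\mathsf s_w^\top v/\|F_w^{1/2}v\|$, so that $\E_w\psi_0^2=1$. By~\eqref{eq:score} and the bound $\varphi(u)/\Phi(u)\le1+|u|$,
\[
|\psi_0|\le C(1+|a^\top w|)\big(|a^\top v|/\|v\|+|a^\top w|\big).
\]
Hence $\E_x\psi_0^4\le C$ for all $\|x\|\le1$. Lemma~\ref{lem:approx}(i), applied to $\psi_0^2$, shows that $x\mapsto\E_x\psi_0^2$ is $C$-Lipschitz on the unit ball. So $\E_x\psi_0^2\le1+Cr$ on $\Theta$.

Apply~\eqref{eq:lin} to $\psi=\psi_0/\sqrt{1+Cr}$ with $x_0=w$. Here $\nabla H(w)^\top v=\|F_w^{1/2}v\|/\sqrt{1+Cr}$. By~\eqref{eq:dual},
\[
\sqrt{G(Y_1)}\ge\|F_w^{1/2}v\|-Cr\sqrt{\mathcal G}.
\]
Finally, $\|F_w^{1/2}v\|\le C\sqrt{\mathcal G}$, and $G(Y_1)\le\mathcal G$ by Lemma~\ref{lem:one}. Multiplying the difference of the two square roots by their sum proves the lemma. \qed

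\subsection{Proof of Theorem~\ref{thm:sharp}}

Put $r=5\pi\eta$, and take $\eta_0$ small enough that $r\le\min\{r_0,1/2\}$.

\paragraph{Step 1: the pilot.} Let $z$ be the pilot and let $x_1,x_2,\dots$ be the centers of the cover. With probability at least $1-\delta$, some center satisfies $\|x^*-x_j\|\le\pi\eta$. Condition on such an $x^*$. Let $x_i$ be a center with $\|x_i-x_j\|\ge4\pi\eta$, and let $u$ be the unit vector along $x_i-x_j$. If $w=x_i$, then $u^\top(z-x_j)\ge2\pi\eta$, and so $u^\top(z-x^*)\ge\pi\eta$. This has probability at most $e^{-\pi^2\eta^3m/2}$. There are at most $e^{\eta^3m}$ centers, so
\[
\delta':=\Pr(\|x^*-w\|>r)\le\delta+e^{-\eta^3m}.
\]

\paragraph{Step 2: priors on a cap.} Fix $w$ and consider a prior on the cap of radius $r$ around it. Let $W_T$ consist of the last two parts of $Z_T^\sharp$. By sufficiency, $W_T$ is equivalent to $(TF_w)^{1/2}x+\mathcal N(0,I_n)$, the output of a stream with gain rate $v^\top F_wv$.

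Let $C_0\ge1$ be a constant valid in Lemma~\ref{lem:cap}. The quantity $C_0r\,\mathcal G$ is the gain rate of a stream of isotropic Gaussian observations. At time $T$ that stream is equivalent to $Z_{S'}$, where
\[
S'=T'+r^{-2}N(r^2T')+S(T'),\qquad T'=C_0rT,
\]
with independent summands. We have $\Pr(N(u)\ge3u)\le e^{-u}$ for $u>0$. Together with Theorem~\ref{thm:lower}, this gives $\Pr(S'>C_1rT)\le2e^{-r^3T}$ for a constant $C_1$ depending only on $\sigma$. By Lemmas~\ref{lem:stream} and~\ref{lem:cap}, on the cap,
\[
Y_{N(T)}\preceq(W_T,Z_{S'}),\qquad W_T\preceq(Y_{N(T)},Z_{S'}).
\]
All eigenvalues of $F_w$ are at least $J$, so $(W_T,Z_s)\preceq W_{T+s/J}$. We conclude that, for priors on the cap,
\begin{align}
\Risk(Y_{N(T)})&\ge\Risk(W_{(1+C_1r/J)T})-2e^{-r^3T},\label{eq:capA}\\
\Risk(W_T)&\ge\Risk(Y_{N(T)},Z_{C_1rT})-2e^{-r^3T}.\label{eq:capB}
\end{align}

\paragraph{Step 3: general priors.} The risk is twice the minimum of $\E\|\ff-\widehat\ff\|^2$ over estimators with values in the closed convex hull of the range of $\ff$. For these estimators the squared error lies in $[0,1]$. So changing the prior by $\tau$ in total variation changes any risk by at most $2\tau$.

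Condition on the pilot, and replace the posterior by its normalized restriction to the cap around $w$. If the cap has zero mass, use the point mass at $w$. The expected change in total variation is $\delta'$. Apply~\eqref{eq:capA} and~\eqref{eq:capB} to the restricted prior and average over the pilot. With $\Delta_T=4\delta'+2e^{-r^3T}$, we get
\begin{align*}
\Risk(Y_{N(T)})&\ge\Risk(Z_{\eta m},Y_{N(T)})\ge\Risk\big(Z^\sharp_{(1+C_1r/J)T}\big)-\Delta_T,\\
\Risk(Z_T^\sharp)&\ge\Risk(Z_{\eta m+C_1rT},Y_{N(T)})-\Delta_T\ge\Risk(Y_{N(T'')})-\Delta_T ,
\end{align*}
where $T''=T+(\eta m+C_1rT)/c_\sigma$. The last inequality uses Theorem~\ref{thm:upper}.

In the first line take $T=(1+r)m$, so that $\Risk(Y_{N(T)})\le\Risk(Y_m)+e^{-r^2m/4}$. In the second take $T=(1-C\eta)m$, with $C$ large enough that $T''\le(1-r)m$ and $\eta_0$ small enough that $T\ge m/2$. Then $\Risk(Y_{N(T'')})\ge\Risk(Y_m)-e^{-r^2m/2}$. In both cases the error terms sum to at most $4\delta+Ce^{-c\eta^3m}$. \qed

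\section{Proof of Proposition~\ref{prop:alg}}

Write $x=x^*$ and $\alpha_0=1-\varepsilon$, and let $(a_i,b_i)$ be the measurements in Gaussian form. The component of $y_ia_i$ orthogonal to $x$ is standard Gaussian and independent of the component along $x$. The same therefore holds for $\sqrt s\,z$, and it suffices to compare $X=\sqrt s\,x^\top z$ with $\mathcal N(\sqrt s,1)$.

We have $y_ia_i^\top x=\kappa|b_i|+\sqrt{1-\kappa^2}\,g_i$, where the $g_i$ are standard Gaussians independent of each other and of the $b_i$. Put $\Sigma=m^{-1/2}\sum_i|b_i|$. Given $g$ and $\Sigma$,
\[
X\sim\mathcal N\big(\alpha\kappa\Sigma,\ 1-\alpha^2\kappa^2\big).
\]
A standardized sum of $m$ independent copies of a variable with finite third moment is within $O(m^{-1/2})$ of $\mathcal N(0,1)$ in Wasserstein-$1$ distance~\cite{Gold}. So we can couple $\Sigma$ with a standard Gaussian $g_0$, independently of $g$, such that
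\[
\E\big|\Sigma-\sqrt{2m/\pi}-\sqrt{1-2/\pi}\,g_0\big|\le C/\sqrt m .
\]
Given $(g,\Sigma,g_0)$, draw $X$ from the law above and draw
\[
X'\sim\mathcal N\Big(\alpha_0\kappa\big(\sqrt{2m/\pi}+\sqrt{2/\pi}\,g+\sqrt{1-2/\pi}\,g_0\big),\ 1-\alpha_0^2\kappa^2\Big).
\]
Unconditionally, $X'\sim\mathcal N(\sqrt s,1)$.

Clipping occurs only if $|g|>\varepsilon\sqrt m$, which has probability at most $2e^{-\varepsilon^2m/2}$. Without clipping, the two conditional means differ by at most
\[
\big|\Sigma-\sqrt{2m/\pi}-\sqrt{1-2/\pi}\,g_0\big|+|gg_0|/\sqrt m ,
\]
and the conditional variances differ by at most $2|g|/\sqrt m$. Both variances lie in $[1-\kappa^2,1]$, so the conditional total variation distance is at most $C$ times the sum of these differences. Taking expectations completes the proof. \qed

\end{document}
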